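# Composite Hotelling Tests with Known-Covariance Average Power: A Threshold near $p=n^3$ for Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two normal mean vectors of dimension $p$ are compared using $n\le p$ observations. We ask when a test can have the same local power, averaged over a Mahalanobis ellipsoid, as the chi-square test that knows the covariance matrices. Suppose each precision matrix is a sum of positive semidefinite matrices involving $k$ coordinates each, as in a composite Hotelling statistic. No sparsity, ordering or eigenvalue bound is assumed. For fixed $k\ge2$, a scale-invariant test with finite-sample level control attains this power asymptotically if $p\log^2p=o(n^3)$. If $p/n^3\to\infty$, every test has asymptotically trivial local average power somewhere in the class. Our test uses exhaustive search; for equal covariances a convex version suffices when $p\log p=o(n^2)$. We also show that, for the least favourable family of $e^H$ covariance matrices, the noncentrality needed for nontrivial average power has order $\sqrt p+H/n^{3/2}$, as long as this is $o(p/\sqrt n)$.

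**Keywords:** high dimension; composite Hotelling test; factor width; local power; phase transition

**2020 Mathematics Subject Classification:** 62H15; 62C20

## §1. Introduction

Let $X_{ij}\sim N_p(\mu_i,\Sigma_i)$, $j=1,\dots,n_i$, $i=1,2$, be independent, with unknown positive definite covariance matrices. We wish to test
$$H_0:\mu_1=\mu_2\quad\longleftrightarrow\quad H_1:\mu_1\ne\mu_2 .$$
Throughout, $n=n_1+n_2\to\infty$, the ratios $\eta_i=n_i/n\in(0,1)$ are fixed, and $p=p_n\ge n$. Put
$$Y_0=\sqrt n(\bar X_1-\bar X_2),\quad \theta=\sqrt n(\mu_1-\mu_2),\quad \Sigma=\Sigma_1/\eta_1+\Sigma_2/\eta_2,\quad \Delta=\theta^\top\Sigma^{-1}\theta .$$
If $\Sigma$ were known, one would use the level-$\alpha$ test $\psi^*$ that rejects for large $Y_0^\top\Sigma^{-1}Y_0$. At $\Delta=h\sqrt{2p}$ its power tends to $\Phi(h-\xi)$, where $\xi=\Phi^{-1}(1-\alpha)$.

Hotelling's test [1] loses part of this power when $p$ is proportional to $n$ [2], and is undefined for $p\ge n$. The statistics of Bai and Saranadasa [2], Srivastava and Du [3] and Chen and Qin [4] leave the correlations out of their weights. Li [5] brought them back by adding the Hotelling statistics of all pairs of coordinates, which also gives invariance to the units of each coordinate. Feng et al. [6] added statistics over blocks, and Hu, Tong and Genton [7] over screened pairs. Behind these proposals lies one question: can statistics built from a few coordinates at a time recover *all* the power of $\psi^*$, and up to what dimension?

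The closest answers we know restrict the spectrum. Li, Qiu and Li [8] match the signal-to-noise ratio of $\psi^*$ when the eigenvalues are bounded above and below and the Cholesky factor is bandable in a known ordering. Wang [9] attains known-covariance maximin power in Euclidean distance when the spectrum is bounded outside $o(\sqrt n)$ directions and the shift is orthogonal to those directions. Both results concern individual directions of $\theta$. Ours concern average power in the sense of Wald [10]; Proposition 13 shows that on our class some directions must be given up when $p/n\to\infty$.

Let $\bar\beta(\psi;\Delta)$ be the rejection probability of $\psi$ when $\theta=\sqrt\Delta\,\Sigma^{1/2}u$, with $u$ uniform on the unit sphere. We fix the nuisance location by $n_1\Sigma_1^{-1}\mu_1+n_2\Sigma_2^{-1}\mu_2=0$. The data then consist of $Y_0$ and an independent part whose law is free of $\theta$. By the Neyman–Pearson lemma, $\psi^*$ maximizes $\bar\beta$ among level-$\alpha$ tests.

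Call $\psi$ **efficient** on a class of pairs $(\Sigma_1,\Sigma_2)$ if, for each fixed $h\ge0$ and $\theta$ drawn as above with $\Delta=h\sqrt{2p}$,
$$\mathsf P(\psi\ne\psi^*)\to0\quad\text{uniformly over the class.}$$
An efficient test has power $\Phi(h-\xi)+o(1)$ in all but a vanishing fraction of directions.

Let $\mathcal F_k$ be the class of covariance matrices whose inverse is a sum of positive semidefinite matrices, each supported on $k$ coordinates. We prove three results.

1. If $k^2p\log^2p=o(n^3)$, a scale-invariant test is efficient for $\Sigma_1,\Sigma_2\in\mathcal F_k$, and has level $\alpha$ for all covariance matrices (Theorem 9). For equal covariances, a convex version is efficient if $kp\log p=o(n^2)$ (Theorem 10).
2. If $p/n^3\to\infty$, no level-$\alpha$ test has nontrivial local average power throughout $\mathcal F_2$, even with equal covariances and known variances (Theorem 11).
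3. Every known family of $e^H$ covariance matrices admits an efficient test if $H=o(\sqrt{n^3p})$. When $p/n\to\infty$ this order is sharp (Theorem 12).

Several ingredients are borrowed. The reduction of the Behrens–Fisher problem is Bennett's [11]. Choosing weights from the total cross-product matrix goes back to Läuter [12], and selection by pairwise tests to Le Cam and Birgé [13]. Wang [9] also uses rotation invariance of the Gram matrix, truncation of its roots, and the comparison of spherical shifts with changes of variance. Spectral sparsification [14] was applied to totally positive normal models in [15]. The new step is to remove the error of an estimated precision matrix by a second selection, made on the rows being tested, and to show that the resulting overfit is harmless.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and TV for total variation distance. The relation $A\approx_\delta B$ means $e^{-\delta}B\preceq A\preceq e^\delta B$. "Whp" means with probability tending to one, and $K$ denotes absolute constants. Proofs are collected in the Appendix.

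## §2. The Trimmed Composite Test

Let $\mathcal W_k$ be the cone of finite sums $\sum bb^\top$ in which each vector $b$ has at most $k$ nonzero entries. These are the matrices of *factor width* at most $k$ [16], and $\mathcal F_k=\{\Sigma:\Sigma^{-1}\in\mathcal W_k\}$. The weight matrix of Li's statistic lies in $\mathcal W_2$. Thus $\mathcal F_k$ is the class on which $\psi^*$ is itself a composite test of order $k$, with unknown weights.

**Lemma 1** The class $\mathcal F_k$ contains:

(a) the covariance of every Gaussian Bayesian network with at most $k-1$ parents per node, and hence every block-diagonal covariance with blocks of size at most $k$;

(b) every factor model $D+BB^\top$, with $D$ positive diagonal and $B$ of size $p\times(k-1)$;

(c) for $k\ge2$, every covariance whose inverse is diagonally dominant after rescaling the coordinates, and hence every covariance with nonnegative partial correlations.

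Let $Z_{ij}$, $1\le j<n_i$, be the Helmert contrasts of sample $i$. They are independent $N(0,\Sigma_i)$ vectors, independent of the sample means. For $j\ge1$ put $Y_j=Z_{1j}/\sqrt{\eta_1}+Z_{2j}/\sqrt{\eta_2}\sim N(0,\Sigma)$. With $m=\lfloor\min(n_1,n_2)/3\rfloor$, define
$$\mathbf Y=(Y_0,\dots,Y_{m-1})^\top,\qquad S=\frac1m\sum_{j=m}^{2m-1}Y_jY_j^\top,\qquad S_i=\frac1m\sum_{j=2m}^{3m-1}Z_{ij}Z_{ij}^\top .$$
Only the residuals are split; $Y_0$ uses every observation.

The test starts from a finite list $\mathcal L$ of positive definite candidates for $\Sigma^{-1}$. The list is either fixed or computed from $S_1,S_2$. We also choose constants $\delta\in(0,1/8]$ and $H\ge\log|\mathcal L|$, and set
$$r=\lceil 18H/(m\delta^2)\rceil,\qquad \zeta=100\sqrt{mp}.$$

For $A,B\in\mathcal L$, diagonalize simultaneously: $A=\sum_{l=1}^p w_lw_l^\top$ and $B=\sum_{l=1}^p\lambda_l^{-1}w_lw_l^\top$. Let $A_B^+$, $A_B^-$ and $A_B^0$ be the parts of the first sum over $\lambda_l>e^{4\delta}$, over $\lambda_l<e^{-4\delta}$, and over the remaining $l$. Each part equals $A^{1/2}PA^{1/2}$ for a spectral projector $P$ of $A^{1/2}B^{-1}A^{1/2}$. Call a nonzero part $C$ *discordant* if
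$$\big|\log\{\operatorname{tr}(CS)/\operatorname{rank}C\}\big|>2\delta .$$

The trimmed composite (TC) test has three steps. Ties in a minimization are broken uniformly at random.

**Step 1 (select).** Choose $\hat A\in\mathcal L$ to minimize the largest rank of a discordant matrix among $\{A_B^+,A_B^-:B\in\mathcal L\}$. This rank is taken as zero if there is none.

**Step 2 (trim).** Among the matrices $\hat A_B^0$, $B\in\mathcal L$, of rank at least $p-2r$, choose $\hat C$ to minimize $\operatorname{tr}(\mathbf YC\mathbf Y^\top)$. The choice $B=\hat A$ is always allowed. Put $G=\mathbf Y\hat C\mathbf Y^\top$.

**Step 3 (clip and rank).** Let $f$ project the real line onto the interval $[\operatorname{tr}G/m-\zeta,\ \operatorname{tr}G/m+\zeta]$. Apply $f$ to the eigenvalues of $G$, and let $T_j=f(G)_{jj}$ for $0\le j<m$. Reject $H_0$ if $\#\{j:T_j\ge T_0\}\le\alpha m$.

For $\mathcal F_k$, with $k\le m$, we use the following *composite list*. For each set $J$ of $k$ coordinates, let $R_{iJ}R_{iJ}^\top$ be the Cholesky factorization of the submatrix $(S_i)_{JJ}$. Let $\mathcal B_i$ consist of the vectors $b$ that are supported on some such $J$ and satisfy
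$$R_{iJ}^\top b_J\in p^{-4}\mathbb Z^k,\qquad \|R_{iJ}^\top b_J\|\le2 .$$
Let $\mathcal L_i$ consist of the positive definite sums of $s=\lceil25p/\delta^2\rceil$ matrices $bb^\top$ with $b\in\mathcal B_i$. Finally set
$$\mathcal L=\{(A_1^{-1}/\eta_1+A_2^{-1}/\eta_2)^{-1}:A_i\in\mathcal L_i\},\qquad H=2sk\log(5p^5). \tag{1}$$
Since $|\mathcal B_i|\le(5p^5)^k$, we have $\log|\mathcal L|\le H$.

**Lemma 2** The TC test has level at most $\alpha$ for all $\Sigma_1,\Sigma_2$. With the list (1), its rejection probability given the data is unchanged by $X_{ij}\mapsto DX_{ij}+a$, for any invertible diagonal $D$ and any vector $a$.

## §3. Asymptotics of the TC Test

We compare $G$ with a Gram matrix $G^*$ whose weights are nearly correct and independent of $\mathbf Y$. We then show that, after clipping, the difference has a negligible effect on the rank of $T_0$. The only requirement is that the list contains one good candidate.

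**Assumption 3** We have $\delta\to0$ and $H\to\infty$. Whp, uniformly over the class considered, $\mathcal L$ contains a matrix $A^*\approx_\delta\Sigma^{-1}$.

### 3.1 Magnitude of the Difference $G-G^*$

**Lemma 4** Under $H_0$ and Assumption 3, there is a matrix $C^*\succeq0$, independent of $\mathbf Y$, for which the following hold whp.

(a) At least $p-2r$ eigenvalues of $C^*\Sigma$ lie in $[e^{-5\delta},e^{5\delta}]$, and the others are zero.

(b) With $G^*=\mathbf YC^*\mathbf Y^\top$, we have $\|G-G^*\|_1\le18mr$.

If $\mathbf Y$ is replaced by $L\mathbf Y$ in Step 2 and in $G^*$, for any $m\times m$ matrix $L$, then (b) holds with the bound $18\|L\|^2mr$.

Step 1 may leave $2r$ directions in which $\hat A$ is wrong by an arbitrary factor. The bound in (b) does not depend on that factor.

### 3.2 Effect of Clipping

**Lemma 5** Let $G,G^*$ be random symmetric $m\times m$ matrices such that $(OGO^\top,OG^*O^\top)$ has the same law for every orthogonal $O$. Let $\zeta=\zeta_n>0$ be arbitrary. Suppose that $\|G-G^*\|_1=o_p(m\zeta)$ and that whp the spectrum of $G^*$ has diameter at most $\zeta/2$. Then, with $c=\operatorname{tr}\{f(G)-G^*\}/m$,
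$$T_0=G^*_{00}+c+o_p(\zeta/\sqrt m).$$

The shift $c$ may be far larger than $\sqrt p$. It is common to all the scores and so does not affect their ranks.

### 3.3 Local Power

Averaging over an ellipsoid is almost the same as inflating the variance of $Y_0$.

**Lemma 6** Let $\tau=\Delta/p$. The law of $Y_0$ in the definition of $\bar\beta(\cdot\,;\Delta)$ is within TV distance $\tau/2$ of $N(0,(1+\tau)\Sigma)$.

We call the latter law the *scale alternative*.

**Theorem 7** Suppose Assumption 3 holds on a class of covariance pairs.

(a) If $H/\delta^2=o(\sqrt{n^3p})$, the TC test is efficient on the class.

(b) If $\Delta=o(p/\sqrt n)$ and $\Delta/(\sqrt p+H\delta^{-2}n^{-3/2})\to\infty$, then a randomized version of the test, depending on $\Delta$, has level $\alpha$ and satisfies $\bar\beta\to1$ uniformly on the class.

**Lemma 8** If $k\log p=o(n)$ and $p^{-1/2}\le\delta\to0$, the list (1) satisfies Assumption 3 on $\{\Sigma_1,\Sigma_2\in\mathcal F_k\}$.

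These combine to give our main positive result.

**Theorem 9** Suppose $\gamma=k^2p\log^2p/n^3\to0$. The TC test with the list (1) and $\delta=\min(1/8,\gamma^{1/16})$ is efficient on $\{\Sigma_1,\Sigma_2\in\mathcal F_k\}$.

The list (1) is exponentially large. In a smaller range of dimensions, Steps 1 and 2 can be replaced by one convex program, which has polynomial size for fixed $k$:
$$\hat\Omega=\arg\min_{A\in\mathcal W_k}\{\operatorname{tr}(AS)-\log\det A\}. \tag{2}$$

**Theorem 10** Let $k\le m$, and apply Step 3 to $G=\mathbf Y\hat\Omega\mathbf Y^\top$. This test has the level and invariance properties of Lemma 2. If $kp\log p=o(n^2)$, it is efficient on $\{\Sigma\in\mathcal F_k\}$, and in particular when $\Sigma_1=\Sigma_2\in\mathcal F_k$.

For comparison, take the example in [5], where all correlations equal a fixed $\rho\in(0,1)$. Li's population weight matrix $A$ is proportional to $(p-1+\rho)I-\rho\mathbf 1\mathbf 1^\top$. One eigenvalue of $\Sigma A$ is of order $p$ times the common value of the others. So $Y_0^\top AY_0/\operatorname{tr}(\Sigma A)$ has a limit $c_1+c_2\chi_1^2$ with $c_2>0$, and a factor $1+\tau\to1$ does not change this limit.

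By Lemma 6, the upper-tail test based on this form has average power tending to $\alpha$ at $\Delta=h\sqrt{2p}$. The same is true of $\|Y_0\|^2$, which underlies [2–4] in this example. Since $\Sigma\in\mathcal F_2$, the tests of Theorems 9 and 10 have limiting average power $\Phi(h-\xi)$ in their respective ranges of $p$.

## §4. Limits for Arbitrary Tests

In the lower bounds we take $\Sigma_1=\Sigma_2=\eta_1\eta_2\Sigma$. A competing test need not be invariant, and needs level $\alpha$ only on the family named.

Let $\mathcal E$ be the family of matrices with entries
$$\Sigma_{jl}=1\{j=l\}+n^{-1}1\{c_j=c_l\},$$
where $c_1,\dots,c_p$ are arbitrary labels. These matrices have known variances, and correlation $1/(n+1)$ within hidden blocks. Their partial correlations are nonnegative, so $\mathcal E\subset\mathcal F_2$.

**Theorem 11** There are absolute constants $K,n_0$ such that, for $p\ge n\ge n_0$ and $h\ge0$, every test $\psi$ of level $\alpha$ on $\mathcal E$ satisfies
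$$\min_{\Sigma\in\mathcal E}\bar\beta(\psi;h\sqrt{2p})\le\alpha+Kh\,(n^3/p)^{1/4}.$$

For each fixed $k\ge2$, Theorems 9 and 11 place the transition from full local power to none between $p=n^3/\log^2n$ and $p=n^3$. In terms of the number of candidate matrices there is no logarithmic gap.

**Theorem 12** Let $H\to\infty$, and consider known families of at most $e^H$ values of $\Sigma$. Put $\Delta_*=\sqrt p+H/n^{3/2}$.

(a) If $H=o(\sqrt{n^3p})$, every such family admits an efficient level-$\alpha$ test.

(b) If $\Delta=o(p/\sqrt n)$ and $\Delta/\Delta_*\to\infty$, every such family admits a level-$\alpha$ test with $\min_\Sigma\bar\beta(\psi;\Delta)\to1$.

(c) If $\Delta=o(p/\sqrt n)$ and $\Delta/\Delta_*\to0$, there is such a family on which every level-$\alpha$ test has $\min_\Sigma\bar\beta(\psi;\Delta)\le\alpha+o(1)$.

If $p/n\to\infty$ and $H/\sqrt{n^3p}\to\infty$, part (c) applies to $\Delta=h\sqrt{2p}$. The order in (a) therefore cannot be improved.

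The last result explains why the definition of efficiency allows exceptional directions.

**Proposition 13** Let $p/n\to\infty$ and fix $h>0$. For any test of level $\alpha$ on $\mathcal F_2$, the infimum of the power over $\Sigma\in\mathcal F_2$ and $\theta^\top\Sigma^{-1}\theta=h\sqrt{2p}$ is at most $\Phi(h/2-\xi)+o(1)$.

We have not closed the logarithmic gap for $\mathcal F_k$, or found its detection boundary beyond $p=n^3$. We also do not know whether a polynomial-time test can be efficient between $n^2$ and $n^3$. All results assume normality, and the numerical constants were chosen for the proofs rather than for small samples.

## Appendix A: Proofs

It suffices to prove each uniform statement along an arbitrary sequence in the class. We use the following standard facts.

Chernoff's bound and [17, Lemma 1] give, for $0<\delta\le1$ and $x>0$,
$$\mathsf P\{|\log(\chi^2_\nu/\nu)|>\delta\}\le2e^{-\nu\delta^2/6},\qquad \mathsf P(\chi_\nu^2>2\nu+3x)\le e^{-x}. \tag{3}$$

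Let $g_1,\dots,g_q$ be independent $N(0,I_a)$ vectors, and let $0\le\kappa_l\le\kappa$. The same lemma of [17], applied on a $1/4$-net of the sphere, gives
$$\mathsf P\Big\{\Big\|\sum_l\kappa_l(g_lg_l^\top-I)\Big\|>4\kappa(\sqrt{qx}+x)\Big\}\le2\cdot9^ae^{-x}.$$
Taking $a=m$, $x=3m$ and $q\ge6m$ shows that whp
$$\Big\|\sum_l\kappa_l(g_lg_l^\top-I)\Big\|\le12\kappa\sqrt{mq}. \tag{4}$$
Taking $a=k$, $q=m$, $x=3k\log p$ and a union bound shows that, if $k\log p=o(n)$, then whp
$$(1-\epsilon)\Sigma_{JJ}\preceq S_{JJ}\preceq(1+\epsilon)\Sigma_{JJ}\ \text{ for all }|J|=k,\qquad \epsilon=O\big(\sqrt{k\log p/n}\big). \tag{5}$$
The same holds for $(S_i,\Sigma_i)$.

Finally, for $t\ge0$, Pinsker's inequality gives
$$\mathrm{TV}\{N(0,(1+t)I_q),N(0,I_q)\}\le t\sqrt q. \tag{6}$$
For $t<1$, the likelihood ratio of these two laws has second moment $(1-t^2)^{-q/2}$ under $N(0,I_q)$.

**Proof of Lemma 1** (a) The form $x^\top\Sigma^{-1}x$ is the sum over nodes of the squared standardized residual of the node given its parents.

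(b) Rescale so that $D=I$. Put $\tilde B=(B^\top,I_{k-1})^\top$, $\tilde x=(x^\top,0)^\top$ and $M=(\tilde B,\tilde x)$. The Woodbury and Schur complement formulas give
$$x^\top(I+BB^\top)^{-1}x=\det(M^\top M)/\det(\tilde B^\top\tilde B).$$
By Cauchy–Binet, the numerator is the sum of the squared $k\times k$ minors of $M$. Each minor is a linear form in at most $k$ coordinates of $x$.

(c) A diagonally dominant precision matrix $(a_{jl})$ is a nonnegative diagonal matrix plus
$$\sum_{j<l}|a_{jl}|\,(e_j+\operatorname{sign}(a_{jl})e_l)(e_j+\operatorname{sign}(a_{jl})e_l)^\top .$$
Rescaling preserves $\mathcal W_2$. A positive definite matrix with nonpositive off-diagonal entries is an M-matrix, so it is diagonally dominant after rescaling; see [16, 18]. □

**Proof of Lemma 2** Under $H_0$ the rows of $\mathbf Y$ are i.i.d. and independent of $(\mathcal L,S)$. The matrix $\hat C$ depends on them only through $\mathbf Y^\top\mathbf Y$. Hence the $T_j$ are exchangeable, which gives the level.

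Translation changes none of the inputs. Under rescaling by $D$, the factor $R_{iJ}$ becomes $D_{JJ}R_{iJ}\operatorname{sign}(D_{JJ})$. The grid is symmetric under sign changes, so $\mathcal B_i$ becomes $D^{-1}\mathcal B_i$. Every candidate and every part $C$ then becomes $D^{-1}CD^{-1}$. Ranks, the traces $\operatorname{tr}(CS)$ and the matrices $\mathbf YC\mathbf Y^\top$ are unchanged. □

**Proof of Lemma 4** Condition on a list that contains $A^*$.

(a) Let $C=A_B^\pm=A^{1/2}PA^{1/2}$ have rank $q\ge r$. Let $\kappa_1,\dots,\kappa_q$ be the nonzero eigenvalues of $C\Sigma$, which are those of $PA^{1/2}\Sigma A^{1/2}P$. Then $m\operatorname{tr}(CS)$ is a sum of $q$ independent $\chi^2_m$ variables with weights $\kappa_l$.

There are at most $2e^{2H}$ such matrices $C$, and $mr\delta^2/6\ge3H$. By (3), with probability at least $1-4e^{-H}$, all of them satisfy
$$e^{-\delta}\min_l\kappa_l\le\operatorname{tr}(CS)/q\le e^\delta\max_l\kappa_l. \tag{7}$$

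For $A=A^*$ all the $\kappa_l$ lie in $[e^{-\delta},e^\delta]$. By (7), no matrix $(A^*)_B^\pm$ of rank at least $r$ is discordant. By Step 1, the same is true of the matrices $\hat A_B^\pm$.

Now take $A=\hat A$ and $B=A^*$, and use $\Sigma\approx_\delta(A^*)^{-1}$. For $\hat A_{A^*}^+$ all the $\kappa_l$ exceed $e^{3\delta}$. For $\hat A_{A^*}^-$ they are all below $e^{-3\delta}$. If either matrix had rank at least $r$, it would be discordant by (7). So both have rank less than $r$, and $C^*=\hat A^0_{A^*}$ satisfies (a).

(b) Condition also on $S$ and $\hat A$, and put $W=\mathbf Y\hat A^{1/2}$. Write each matrix allowed in Step 2 as $C=\hat A^{1/2}P_C\hat A^{1/2}$, and let $P^*=P_{C^*}$. Let $R_C$ project onto the intersection of the ranges of $P_C$ and $P^*$.

Then $Q_C=P^*-R_C$ is a projector of rank at most $2r$, with range inside that of $P^*$. Since $e^{5\delta}\le2$, the variable $\operatorname{tr}(WQ_CW^\top)$ is stochastically at most $2\chi^2_{2mr}$. Apply (3) with $x=2H$ and take a union bound over $C$. With probability at least $1-e^{-H}$,
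$$\max_C\operatorname{tr}(WQ_CW^\top)\le8mr+12H\le9mr .$$

We have $G-G^*=E_+-E_-$, where
$$E_+=W(P_{\hat C}-R_{\hat C})W^\top\succeq0,\qquad E_-=WQ_{\hat C}W^\top\succeq0 .$$
Because $C^*$ is allowed in Step 2, $\operatorname{tr}G\le\operatorname{tr}G^*$. Thus $\operatorname{tr}E_+\le\operatorname{tr}E_-$, and $\|G-G^*\|_1\le2\operatorname{tr}E_-\le18mr$.

For $L\mathbf Y$ the argument is the same, with $\operatorname{tr}(LWQ_CW^\top L^\top)\le\|L\|^2\operatorname{tr}(WQ_CW^\top)$. □

**Proof of Lemma 5** We have $|\operatorname{tr}G-\operatorname{tr}G^*|/m=o_p(\zeta)$. So whp the spectrum of $G^*$ lies in the clipping interval, and $f(G^*)=G^*$.

Let $(a_i,u_i)$ and $(b_j,v_j)$ be the eigenpairs of $G$ and $G^*$, and put $E=f(G)-G^*$. Since $f$ is nondecreasing and 1-Lipschitz, whp
$$\begin{aligned}\|E\|_F^2&=\sum_{i,j}(u_i^\top v_j)^2\{f(a_i)-f(b_j)\}^2\\&\le\sum_{i,j}(u_i^\top v_j)^2\{f(a_i)-f(b_j)\}(a_i-b_j)\\&=\operatorname{tr}\{E(G-G^*)\}\le2\zeta\|G-G^*\|_1 .\end{aligned}$$
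The last step uses $\|E\|\le2\zeta$. Hence $\|E\|_F^2=o_p(m\zeta^2)$.

The law of $E$ is invariant under orthogonal conjugation. So $E_{00}-c$ has the law of $u^\top Eu-c$, with $u$ uniform on the sphere and independent of $E$. Given $E$, this has mean zero and variance at most $2\|E\|_F^2/m^2=o_p(\zeta^2/m)$. □

**Proof of Lemma 6** After multiplication by $\Sigma^{-1/2}$ both laws are spherical, so it suffices to compare squared lengths. These are $\chi_p^2(\Delta)$ and $\chi_p^2(\Delta')$, where $\Delta'\sim\tau\chi_p^2$ is random.

Let $f_{q,\lambda}$ be the density of $\chi_q^2(\lambda)$. Its Poisson mixture representation gives $\partial_\lambda f_{p,\lambda}=(f_{p+2,\lambda}-f_{p,\lambda})/2$. Also
$$\int|f_{q+2,0}-f_{q,0}|=\mathsf E|\chi_q^2/q-1|\le\sqrt{2/q}.$$
Therefore $\int|\partial_\lambda f_{p,\lambda}|\le(2p)^{-1/2}$. The TV distance is at most $\frac12(2p)^{-1/2}\,\mathsf E|\Delta'-\Delta|\le\tau/2$. □

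**Proof of Theorem 7** We begin with a remark on ranks. Suppose $T_j=a+\sigma(U_j+\varepsilon_j)$ with $a$ and $\sigma>0$ common to all $j$. Suppose the $U_j$ are i.i.d. and asymptotically $N(0,1)$, and the $\varepsilon_j$ are identically distributed and $o_p(1)$. For each $t>0$, the fraction of indices with $|\varepsilon_j|>t$ is $o_p(1)$. So the empirical distribution function of the $U_j+\varepsilon_j$ converges uniformly to $\Phi$ in probability. It follows that
$$\text{whp, Step 3 rejects if and only if }U_0>\xi. \tag{8}$$

(a) Work under $H_0$, and condition on $(\mathcal L,S,\hat A)$ such that Lemma 4(a) holds. Let $\kappa_1,\dots,\kappa_p$ be the eigenvalues of $C^*\Sigma$, and let $t=\sum\kappa_l$. The hypothesis gives $r=o(\sqrt{np})$, and hence $r=o(p)$. By Lemma 4,
$$0\le\kappa_l\le2,\qquad\sum_l(\kappa_l-1)^2=o(p),\qquad\|G-G^*\|_1=o_p(m\zeta). \tag{9}$$

The matrix $G^*$ has the law of $\sum_l\kappa_lg_lg_l^\top$, and $p\ge6m$. By (4), its spectrum has diameter at most $48\sqrt{mp}\le\zeta/2$ whp. Replacing $\mathbf Y$ by $O\mathbf Y$ preserves its law and leaves $\hat C$ unchanged. Lemma 5 therefore gives $T_0=G_{00}^*+c+o_p(\sqrt p)$.

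Next, $G^*_{00}-Y_0^\top\Sigma^{-1}Y_0$ has mean $t-p$ and variance $2\sum(\kappa_l-1)^2=o(p)$. By exchangeability, (8) applies with $U_j=(Y_j^\top\Sigma^{-1}Y_j-p)/\sqrt{2p}$. Hence $\mathsf P(\psi\ne\psi^*)\to0$ under $H_0$.

For $\Delta=h\sqrt{2p}$, the likelihood ratio of the scale alternative has second moment $(1-\tau^2)^{-p/2}\to e^{h^2}$. By Cauchy–Schwarz, the probability of disagreement also tends to zero under that alternative. Lemma 6 completes the proof of (a).

(b) Fix $M>0$ and put $d=\lceil2M^2/\tau^2\rceil$. The hypotheses give $m=o(d)$, $d=o(p)$ and $r=o(\Delta\sqrt n)=o(p)$. In particular $t/p\to1$.

Independently of the data, draw $V$ such that $dV$ is Wishart with $d$ degrees of freedom and scale $I_m$. Let $V=LL^\top$ be its Cholesky factorization, with $L$ lower triangular. Run Steps 2 and 3 on $L\mathbf Y$, now with $\zeta=100p\sqrt{m/d}$, which is of order $\Delta\sqrt n$.

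Under $H_0$, the pair $(OVO^\top,OL\mathbf Y)$ has the law of $(V,L\mathbf Y)$. This gives the level, and the invariance required by Lemma 5. We have
$$G^*-tI=t(V-I)+L(\mathbf YC^*\mathbf Y^\top-tI)L^\top .$$
By (4), whp $\|V-I\|\le12\sqrt{m/d}$ and the last term has norm $O(\sqrt{mp})=o(\zeta)$. So the spectrum of $G^*$ has diameter at most $\zeta/2$ whp. Lemma 4 gives $\|G-G^*\|_1=O_p(mr)=o_p(m\zeta)$.

Given $V$, row $j$ of $L\mathbf Y$ is $N(0,V_{jj}\Sigma)$, so $G^*_{jj}=tV_{jj}+O_p(\sqrt p)$. By Lemma 5,
$$T_j=tV_{jj}+c+o_p(p/\sqrt d).$$
Thus (8) holds with the i.i.d. variables $U_j=\sqrt{d/2}\,(V_{jj}-1)$.

The scale alternative is equivalent to keeping the null law of $\mathbf Y$ and multiplying the first column of $L$ by $\sqrt{1+\tau}$. By Bartlett's decomposition, this column is independent of the others and equals
$$d^{-1/2}\big(\|(z_1,\dots,z_d)\|,\,z_{d+1},\dots,z_{d+m-1}\big)^\top,\qquad z\sim N(0,I_{d+m-1}).$$
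Multiplying $z$ by $\sqrt{1+\tau}$ gives a likelihood ratio with bounded second moment, since $\tau^2(d+m)=O(1)$. So (8) persists, now with $V_{00}\sim(1+\tau)\chi_d^2/d$.

By Lemma 6, the average power tends to $\Phi(M-\xi)$, uniformly on the class. Letting $M\to\infty$ slowly enough proves (b). □

**Proof of Lemma 8** We use the theorem of Batson, Spielman and Srivastava [14]. It states that if $\sum_lv_lv_l^\top=I_p$ and $d>1$, there are weights $w_l\ge0$, at most $\lceil dp\rceil$ of them nonzero, with
$$I\preceq\sum_lw_lv_lv_l^\top\preceq\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2I .$$

Write $\Sigma_i^{-1}=\sum bb^\top$ with $k$-sparse vectors $b$. Apply the theorem to the vectors $\Sigma_i^{1/2}b$ with $d=25/\delta^2$, and rescale. This gives $k$-sparse vectors $a_1,\dots,a_s$, some possibly zero, with $\sum_la_la_l^\top\approx_{\delta/2}\Sigma_i^{-1}$. In particular $a_l^\top\Sigma_ia_l\le2$.

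Assume (5) holds for $(S_i,\Sigma_i)$ with $\epsilon\le1/2$. If $a_l$ is supported on $J$, then $\|R_{iJ}^\top(a_l)_J\|^2=a_l^\top S_ia_l\le4$. Round each entry of $R_{iJ}^\top(a_l)_J$ towards zero to the grid. This produces $b_l\in\mathcal B_i$ with
$$\|\Sigma_i^{1/2}(a_l-b_l)\|\le\sqrt2\,p^{-7/2},\qquad\|\Sigma_i^{1/2}b_l\|\le2\sqrt2 .$$
Since $s\le26p^2$,
$$\Big\|\Sigma_i^{1/2}\sum_l(a_la_l^\top-b_lb_l^\top)\Sigma_i^{1/2}\Big\|\le6sp^{-7/2}=o(\delta).$$
So for large $n$, the matrix $A_i=\sum_lb_lb_l^\top$ lies in $\mathcal L_i$ and satisfies $A_i\approx_\delta\Sigma_i^{-1}$. The relation $\approx_\delta$ is preserved by inversion and by positive linear combinations, which gives $A^*$. □

**Proof of Theorem 9** Since $p\ge n$, we have $k\log p\le\sqrt\gamma\,n$ and $\gamma\ge p^{-2}$. So Lemma 8 applies. By (1),
$$\frac{H}{\delta^2\sqrt{n^3p}}=O(\gamma^{1/2}\delta^{-4})=O(\gamma^{1/4}).$$
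Now apply Theorem 7(a). □

**Proof of Theorem 10** The cone $\mathcal W_k$ is closed, and on it $\operatorname{tr}(AS)\ge\min_J\lambda_{\min}(S_{JJ})\operatorname{tr}A$. So (2) almost surely has a unique solution. Level and invariance follow as in Lemma 2.

The next bound adapts the argument of Soloff, Guntuboyina and Jordan [18] for M-matrices. Optimality in the directions $\pm\hat\Omega$ and $\Sigma^{-1}$ gives
$$\operatorname{tr}(\hat\Omega S)=p,\qquad\operatorname{tr}(\Sigma^{-1}\hat\Omega^{-1})\le\operatorname{tr}(\Sigma^{-1}S).$$
On the event (5), the ratio $\operatorname{tr}(AS)/\operatorname{tr}(A\Sigma)$ lies in $[1-\epsilon,1+\epsilon]$ for every nonzero $A\in\mathcal W_k$. The eigenvalues $\lambda_l$ of $\hat\Omega\Sigma$ therefore satisfy $\sum\lambda_l\le p/(1-\epsilon)$ and $\sum\lambda_l^{-1}\le(1+\epsilon)p$.

For $\epsilon\le1/2$ this yields $\sum(\lambda_l-1)^2/\lambda_l\le3\epsilon p$. Consequently
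$$\sum_{\lambda_l\le2}(\lambda_l-1)^2\le6\epsilon p,\qquad\sum_{\lambda_l>2}\lambda_l\le12\epsilon p .$$

Define $C^*$ by replacing the eigenvalues of $\Sigma^{1/2}\hat\Omega\Sigma^{1/2}$ that exceed 2 by zero. The first two conditions of (9) hold. Under $H_0$ and given $S$, the matrix $G-G^*$ is positive semidefinite with expected trace at most $12\epsilon mp$. This is $o(m\zeta)$ because $kp\log p=o(n^2)$. So (9) holds, and the rest of the proof of Theorem 7(a) applies. □

In the remaining lower bounds the two covariances are equal. After an orthogonal transformation and a known rescaling, the full data form an $n\times p$ matrix with independent rows. The first row is $Y_0$ and the others are $N(0,\Sigma)$. The scale alternative multiplies the null data matrix on the left by
$$D_\tau=\operatorname{diag}(\sqrt{1+\tau},1,\dots,1).$$
For a prior on $\Sigma$, let $P_0$ be the null mixture and $P_1$ its image under $D_\tau$. By Lemma 6, a test of level $\alpha$ on the support of the prior satisfies
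$$\inf_\Sigma\bar\beta(\psi;\Delta)\le\alpha+\mathrm{TV}(P_0,P_1)+\tau/2. \tag{10}$$

**Proof of Theorem 11** We may assume $h(n^3/p)^{1/4}\le1$, so that $\tau=h\sqrt{2/p}\le\sqrt2/n$. Put $\rho=1/n$ and $b=\lceil\sqrt{p/n}\,\rceil$. Draw the labels $c_j$ independently and uniformly from $\{1,\dots,b\}$.

Under $P_0$, column $j$ of the data is
$$\varepsilon_j+(\sqrt\rho\,g_{c_j},\ \sqrt\rho\,f_{c_j}),$$
where $\varepsilon_j\in\mathbb R^n$, $g_a\in\mathbb R$ and $f_a\in\mathbb R^{n-1}$ are independent standard normal.

Let $P'$ be the law obtained by replacing $\sqrt\rho\,g_a$ by $\sigma g_a$, where $\sigma^2=\rho(1+\tau)+\tau$. Thus $P'$ puts all the extra variance of the first row into the block effects. By (6),
$$\mathrm{TV}(P_0,P')\le(\sigma^2/\rho-1)\sqrt b\le2n\tau\sqrt b. \tag{11}$$

We next compare $P'$ with $P_1$. For $0\le t\le\tau$, let $q_t(\cdot\,;g)$ be the density of $N(\sqrt{\sigma^2-t}\,g,\ 1+t)$. Let $\varphi$ be the standard normal density on $\mathbb R^{n-1}$, and put
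$$\phi_{a,t}(x_0,x')=q_t(x_0;g_a)\,\varphi(x'-\sqrt\rho f_a).$$
Given all the $(g_a,f_a)$, the columns are i.i.d. Their density is $b^{-1}\sum_a\phi_{a,0}$ under $P'$ and $b^{-1}\sum_a\phi_{a,\tau}$ under $P_1$.

Let $\mathcal D$ be the chi-square divergence of the second density from the first, and put $d_a=\phi_{a,\tau}-\phi_{a,0}$. By convexity of $x\mapsto1/x$,
$$\mathsf E\mathcal D\le b^{-3}\sum_{a,a',c}\mathsf E\int\frac{d_ad_{a'}}{\phi_{c,0}} . \tag{12}$$

Consider a term with $a=a'$. It factorizes into an integral over $x'$ and one over $x_0$. The first equals $\exp(\rho\|f_a-f_c\|^2)$, whose mean is at most $(1-4/n)^{-n/2}\le K$.

For the second, use $(q_\tau-q_0)^2\le\tau\int_0^\tau(\partial_tq_t)^2\,dt$ and substitute $x_0=\sqrt{\sigma^2-t}\,g_a+\sqrt{1+t}\,y$. Then
$$\partial_t\log q_t=\frac{y^2-1}{2(1+t)}-\frac{g_ay}{2\sqrt{(\sigma^2-t)(1+t)}} .$$
Since $1/n\le\sigma^2-t\le4/n$, we obtain
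$$|\partial_t\log q_t|\le\sqrt n\,(1+y^2+g_a^2),\qquad\frac{q_t(x_0;g_a)}{q_0(x_0;g_c)}\le\exp\{Kn^{-1/2}(y^2+g_a^2+g_c^2)\}.$$
Under $q_t$ the variable $y$ is standard normal. So for $n\ge n_0$,
$$\mathsf E\int\frac{\{\partial_tq_t(x_0;g_a)\}^2}{q_0(x_0;g_c)}\,dx_0\le Kn,$$
whether or not $c=a$. Each term of (12) with $a=a'$ is therefore at most $Kn\tau^2$. By Cauchy–Schwarz, all terms of (12) are absolutely integrable.

If $a\ne a'$, one of these indices, say $a$, differs from $c$. Then $g_a$ occurs only in $d_a$. The average of $q_t(\cdot\,;g_a)$ over $g_a$ is the $N(0,1+\sigma^2)$ density for every $t$. So $d_a$ averages to zero, and the term vanishes.

Hence $\mathsf E\mathcal D\le Kn\tau^2/b$. Kullback–Leibler divergence is additive over the columns and is bounded by chi-square divergence. Pinsker's inequality then gives
$$\mathrm{TV}(P',P_1)\le\sqrt{p\,\mathsf E\mathcal D/2}\le K\tau\sqrt{np/b}.$$
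With (11) and the choice of $b$, we get $\mathrm{TV}(P_0,P_1)\le K\tau n^{3/4}p^{1/4}$. Substituting $\tau=h\sqrt{2/p}$ in (10) proves the theorem. □

**Proof of Theorem 12** For (a) and (b), let $\mathcal L$ consist of the inverses of the members of the family. Apply Theorem 7 with $\delta\to0$ slowly enough.

For (c), split the sequence according to which term of $\Delta_*$ is larger. Where $\sqrt p$ is larger, $\Delta=o(\sqrt p)$, and a single matrix suffices by (6) and (10). Otherwise $\Delta=o(H/n^{3/2})$, and we can choose $\rho$ with
$$\tau\sqrt n=o(\rho),\qquad np\rho=o(H).$$
Also $\tau\sqrt n\to0$ by hypothesis.

*A continuous prior.* Let $\Sigma=I+\rho BB^\top/(2n)$, where $B$ is a $p\times2n$ standard normal matrix. The null data matrix is standard normal noise plus $\sqrt{\rho/(2n)}\,FB^\top$, with $F$ an independent $n\times2n$ standard normal matrix. Given $W=FF^\top$, its columns are i.i.d. $N(0,I+\rho W/(2n))$.

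Multiplying the data by $D_\tau$ replaces $W$ by
$$D_\tau WD_\tau+(2n\tau/\rho)\,e_0e_0^\top ,$$
where $e_0$ is the first coordinate vector. By (6), applied to the first row of $F$, the laws of $W$ and $D_\tau WD_\tau$ are within TV distance $\tau\sqrt{2n}$.

Given the other entries of $W$, the entry $W_{00}$ is a constant plus a $\chi^2_{n+1}$ variable. The density of that variable is unimodal and bounded by $K/\sqrt n$. So shifting $W_{00}$ by $2n\tau/\rho$ costs at most $K\tau\sqrt n/\rho$ in TV distance. Hence $\mathrm{TV}(P_0,P_1)\to0$.

*Reduction to a finite family.* We use the soft covering argument of information theory; see [19]. Let $P_\Sigma$ be the null law given $\Sigma$, and let $\ell_\Sigma=dP_\Sigma/dP_0$. Under the joint law of $\Sigma$ and the data,
$$\mathsf E\log\ell_\Sigma\le\mathsf E\,\mathrm{KL}(P_\Sigma\|P_I)\le\tfrac n2\,\mathsf E(\operatorname{tr}\Sigma-p)=np\rho/2 .$$
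The negative part of $\log\ell_\Sigma$ has mean at most 1. By Markov's inequality,
$$\mathsf P(\ell_\Sigma>e^{H/2})\le(np\rho+2)/H\to0 .$$

Draw $N=\lfloor e^H\rfloor$ independent matrices $\Sigma^{(i)}$ from the prior, and split each $\ell_{\Sigma^{(i)}}$ according to whether it exceeds $e^{H/2}$. The bounded part has second moment at most $e^{H/2}$ under $P_0$. Therefore
$$\mathsf E\int\Big|\frac1N\sum_i\ell_{\Sigma^{(i)}}-1\Big|\,dP_0\le\sqrt{e^{H/2}/N}+2\,\mathsf P(\ell_\Sigma>e^{H/2})\to0 .$$

So for some draw, the uniform mixture of the $P_{\Sigma^{(i)}}$ is within $o(1)$ of $P_0$ in TV distance. Its image under $D_\tau$ is then within $o(1)$ of $P_1$. Apply (10) to this finite prior. □

**Proof of Proposition 13** For a unit vector $v$, let $\Sigma=I-vv^\top/2$. Then
$$\Sigma^{-1}=I+vv^\top=\sum_{j<l}(v_le_j+v_je_l)(v_le_j+v_je_l)^\top+2\operatorname{diag}(v_j^2)\in\mathcal W_2 .$$
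Take $\theta=av$ with $a^2=h\sqrt{p/2}$, so that $\theta^\top\Sigma^{-1}\theta=h\sqrt{2p}$.

Let $v$ be uniform on the sphere. For $s\in\{0,1/2\}$, let $\Lambda_s$ be the likelihood ratio of the mixture with mean $av$ and covariance $I-svv^\top$, relative to the null law with $\Sigma=I$. Let $R$ be the inner product of two independent copies of $v$. Gaussian integration gives
$$\mathsf E_0(\Lambda_s\Lambda_{s'})=\mathsf E\Big[(1-ss'R^2)^{-n/2}\exp\Big\{a^2\,\frac{R-(s+s')R^2/2}{1-ss'R^2}\Big\}\Big].$$

The integrand is at most $\exp(nR^2/6+2a^2|R|)$. The variable $\sqrt pR$ is uniformly sub-Gaussian and asymptotically standard normal, and $n=o(p)$. So the integrand is uniformly integrable, and the expectation tends to $e^{h^2/4}$ for every pair $(s,s')$.

It follows that $\mathsf E_0(\Lambda_{1/2}-\Lambda_0)^2\to0$. Under $\Lambda_0$ the covariance is $I$ and $\Delta=(h/2)\sqrt{2p}$. There the optimality of $\psi^*$ bounds the average power of any level-$\alpha$ test by $\Phi(h/2-\xi)+o(1)$. The same bound therefore holds under $\Lambda_{1/2}$, and hence for some $v$. □

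## References

[1] Hotelling H. The generalization of Student's ratio. *Ann. Math. Statist.*, 1931, **2**: 360–378.

[2] Bai Z D, Saranadasa H. Effect of high dimension: by an example of a two sample problem. *Statist. Sinica*, 1996, **6**: 311–329.

[3] Srivastava M S, Du M. A test for the mean vector with fewer observations than the dimension. *J. Multivariate Anal.*, 2008, **99**: 386–402.

[4] Chen S X, Qin Y L. A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 2010, **38**: 808–835.

[5] Li T. Composite Hotelling's T-square test for high-dimensional data. *Chinese J. Appl. Probab. Statist.*, 2017, **33**: 349–368.

[6] Feng L, Zou C, Wang Z, Zhu L. Composite $T^2$ test for high-dimensional data. *Statist. Sinica*, 2017, **27**: 1419–1436.

[7] Hu Z, Tong T, Genton M G. A pairwise Hotelling method for testing high-dimensional mean vectors. arXiv:2003.04636.

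[8] Li J, Qiu Y, Li L. A neighborhood-assisted Hotelling's $T^2$ test for high-dimensional means. arXiv:1712.01798.

[9] Wang P. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

[10] Wald A. Tests of statistical hypotheses concerning several parameters when the number of observations is large. *Trans. Amer. Math. Soc.*, 1943, **54**: 426–482.

[11] Bennett B M. Note on a solution of the generalized Behrens–Fisher problem. *Ann. Inst. Statist. Math.*, 1951, **2**: 87–90.

[12] Läuter J. Exact t and F tests for analyzing studies with multiple endpoints. *Biometrics*, 1996, **52**: 964–970.

[13] Birgé L. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983, **65**: 181–237.

[14] Batson J, Spielman D A, Srivastava N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012, **41**: 1704–1721.

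[15] Echave-Sustaeta Rodríguez I, Abiad A, Röttger F. Learning Gaussian graphical models under total positivity via spectral graph sparsification. arXiv:2605.17154.

[16] Boman E G, Chen D, Parekh O, Toledo S. On factor width and symmetric H-matrices. *Linear Algebra Appl.*, 2005, **405**: 239–248.

[17] Laurent B, Massart P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000, **28**: 1302–1338.

[18] Soloff J A, Guntuboyina A, Jordan M I. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

[19] Cuff P. Distributed channel synthesis. *IEEE Trans. Inform. Theory*, 2013, **59**: 7071–7096.
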